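# On the Amount of Training Required for Lossy Data Compression When the Encoder and the Decoder Are Trained Separately

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the encoder and the decoder of an $l$-dimensional vector quantizer are designed from two independent sets of i.i.d. training vectors. We ask how large these sets must be for the mean square error to come within a small constant of the optimum at rate $R$, for every source of bounded peak power. If the rate must be exactly $R$, the answer is $2^{2Rl}$ in the exponential sense when common randomness is available, and no finite amount suffices when it is not. If $O(\log l)$ extra bits per vector are allowed and the encoder may toss private coins, the answer drops to $2^{Rl}$, as in joint design, and no common randomness is needed.

**Index Terms:** vector quantization, universal lossy source coding, empirical quantizer design, uncertain priors, replicability.

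## 1 Introduction

Suppose that two terminals wish to compress $l$-dimensional vectors from an unknown source at $R$ bits per symbol, that is, with $M\approx 2^{Rl}$ code words. Each terminal has its own training vectors and has not seen those of the other. How much training do they need in order to perform, together, almost as well as the best quantizer for the source?

When the two terminals hold the *same* statistical information, the answer is known. Linder, Lugosi, and Zeger [13] showed that about $2^{Rl}$ training vectors suffice to approach the optimum distortion $D_l(R)$. Merhav and Ziv [15] showed that no representation of the source with exponentially fewer bits can do so. In both results, one codebook is designed and handed to both terminals, and by [15] this takes exponentially many bits. With separate training, a new difficulty arises. A source may have many unrelated codebooks that are nearly optimal, and an index computed for one of them is useless for another.

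In Section 2, we show that this difficulty can be overcome at a vanishing cost in rate. With $Ml^3$ training vectors at each terminal and $5\log l+O(1)$ extra bits per source vector, the distortion $D_l(R)+\epsilon$ is achieved for every source of bounded peak power. The terminals share only a fixed table that does not depend on the source, and the encoder uses private coins. If they have common randomness, a constant number of extra bits is enough. The decoder may even be trained on a different source, at a rate penalty proportional to a known bound on the Wasserstein distance between the two.

In Section 3, we show that for small $\epsilon$ these few extra bits change the answer exponentially. With exactly $M$ indices and common randomness, the necessary and sufficient amount of training is $M^2$, up to a factor of order $l^2$. If the terminals may first exchange $2^{Tl}$ bits, the critical exponent is $\max\{R,2R-T\}$. With neither common randomness nor such an exchange, no finite amount of training suffices. The exponent $\max\{R,2R-T\}$ also governs every method in which the terminals must arrive at the same codebook, even if its rate is allowed to exceed $R$.

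We close this section with earlier related work. For *lossless* coding, terminals with different priors were studied by Juba, Kalai, Khanna, and Sudan [10], and without common randomness by Haramaty and Sudan [7]. In that problem there is no choice of reproduction to be coordinated.

The closest results for our problem come from replicable learning, where two runs on independent samples, with common randomness, must return the same output. Esfandiari *et al.* [5] gave replicable clustering algorithms. Bun *et al.* [3] showed that a finite class can be learned replicably with a sample size quadratic in the logarithm of its cardinality. Applied to codebooks, this gives about $M^2$ training vectors, which is the best earlier bound that we know. Quadratic lower bounds for estimating the biases of many coins appear in [3] and [8], and cheaper relaxations of replicability for classification are studied in [9]. Our direct theorem lowers $M^2$ to about $M$ and removes the common randomness. Our main converse shows that at the exact rate, $M^2$ is forced by the distortion requirement alone, although the terminals are not asked to agree on anything.

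## 2 Separate Training with a Vanishing Rate Penalty

Fix $B>0$, and let $\mathcal P_l$ be the class of all probability measures on the ball $\{x\in\mathbb R^l:\|x\|^2\le Bl\}$, as in [15]. Let $M=\lfloor 2^{Rl}\rfloor$. For $X\sim P$, the distortion of a codebook $\mathcal C$ is

$$\Delta(\mathcal C)=\frac1l E\min_{y\in\mathcal C}\|X-y\|^2,$$

and $D_l(R)$ is its minimum over all codebooks of at most $M$ words. We write $\log$ for the logarithm to the base 2. The entropy $H$ and the divergence $D(\cdot\|\cdot)$ are in nats.

A *separate design* with parameters $(m,K,t)$ operates as follows. Each terminal receives $m$ i.i.d. training vectors from $P$, the two sets being independent, and each may toss private coins. The terminals may then exchange $t$ bits in total, by a protocol with at most $2^t$ transcripts. After that, the encoder holds a map $\phi:\mathbb R^l\to\{1,\dots,K\}$ and the decoder holds words $y_1,\dots,y_K$. The distortion of the design is

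$$\frac1lE\|X-y_{\phi(X)}\|^2, \tag{1}$$

where $X\sim P$ is a fresh vector and the expectation includes the training data and all coins. We say that *common randomness* is available if both terminals also observe a random variable that is independent of the source and of the data.

In this section we also allow the decoder to be trained on another source $P'$. Let $W(P,P')$ be the infimum of $E\|X-X'\|/\sqrt l$ over all couplings of $X\sim P$ and $X'\sim P'$.

**Theorem 1** *For every $B>0$ and $\epsilon>0$ there is a constant $C$ with the following property. For all $R>0$, $w\ge0$, and $l\ge C$, there is a separate design without common randomness, with $m=Ml^3$, $t=0$, and*

$$\log K\le Rl+5\log l+C(1+wl), \tag{2}$$

*whose distortion is at most $D_l(R)+\epsilon$ for every $P\in\mathcal P_l$. This remains true if the training vectors of the decoder are drawn from any $P'\in\mathcal P_l$ with $W(P,P')\le w$. If common randomness is available, the term $5\log l$ can be omitted.*

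Some remarks on this theorem follow.

- For $w=0$, the rate tends to $R$ and the training exponent is $R$. For small $\epsilon$ this exponent is optimal: at any fixed rate, more than $M/8$ training vectors are needed, even if the terminals pool their data (Appendix C).
- The two terminals are not matched to each other. Any encoder trained by this rule works, on the average, with any independently trained decoder.
- For $w=0$, the proof applies equally to any bounded per-letter distortion measure on finite alphabets.
- The theorem concerns the amount of data. We make no claim of computational efficiency.

We shall need a way for two terminals to draw the same point from two different distributions. Let $\mathcal Y$ be a finite set. A *sampler* with $J$ labels consists of independent unit exponential variables $e(y)$ and independent uniform labels $h(y)\in\{1,\dots,J\}$, for $y\in\mathcal Y$. Given a strictly positive distribution $q$, the sender selects the point $Y$ that minimizes $e(y)/q(y)$ and sends $h(Y)$. Given a strictly positive $q'$, the receiver selects the point $Y'$ that minimizes $e(y)/q'(y)$ among the points with that label.

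**Lemma 1** *The point $Y$ has distribution $q$, and*

$$\Pr\{Y'\ne Y\}\le \frac{D(q\|q')+1}{\ln(1+J)}. \tag{3}$$

*For $J=1$, we also have $\Pr\{Y'\neq Y\}\le\sqrt{2D(q\|q')}$.*

This is a form of the sampling lemma of Braverman and Rao [2] and of the Poisson matching lemma of Li and Anantharam [12]. A proof is given in Appendix A.

*Proof of Theorem 1.* Each terminal computes a distribution of code words, as the solution of an entropy-regularized convex program, and draws its codebook through a fixed table of samplers. The regularization keeps the two distributions close, so that most entries of the two codebooks agree. The program also makes the encoder spread its traffic evenly over the entries, so that the few disagreements are rarely used. Regularized relaxations followed by shared rounding have been used to stabilize covering algorithms [11], and the table is fixed by an argument in the spirit of Newman [16].

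Assume, without loss of generality, that $\epsilon\le B$. Let $\gamma=\epsilon/(48B)$ and $l\ge1/\gamma$. Throughout the proof, $C$ denotes constants that depend only on $B$ and $\epsilon$.

*Step 1: Discretization.* On the ball, $d(x,y)=\|x-y\|^2/(4Bl)$ takes values in $[0,1]$ and is $(Bl)^{-1/2}$-Lipschitz in each argument. Choose nets $\mathcal X$ and $\mathcal Y$ of the ball, of radii $\sqrt{Bl}/l$ and $\gamma\sqrt{Bl}$ respectively, such that

$$\ln|\mathcal X|\le l\ln(1+2l),\qquad \ln|\mathcal Y|\le L\triangleq l\ln(1+2/\gamma).$$

All source and training vectors are rounded to $\mathcal X$. For a distribution $p$ on $\mathcal X$, let $d^*(p)$ be the least mean value of $d$ attainable with at most $M$ words from $\mathcal Y$. If $\tilde P$ is the rounded source, then $d^*(\tilde P)\le D_l(R)/(4B)+2\gamma$. Rounding $X$ changes $d$ by at most $\gamma$. It therefore suffices to achieve a mean value of $d$ of at most $d^*(\tilde P)+9\gamma$ on the rounded source.

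*Step 2: A stable distribution of code words.* Let $k=\lceil 2M\ln(1/\gamma)\rceil$. For distributions $p$ on $\mathcal X$ and $q$ on $\mathcal Y$, define

$$\Phi_p(q)=\max_{g:\mathcal Y\to[0,1]}\Big\{E\min_{1\le i\le k}\big[d(X,Y_i)+g(Y_i)\big]-2\sum_y q(y)g(y)\Big\}, \tag{4}$$

where $X\sim p$ and $Y_1,\dots,Y_k\sim q$ are independent. One may think of $g(y)$ as a toll that discourages overuse of $y$.

Given $X=x$, the expectation in (4) equals $\int_0^2 q\{y:d(x,y)+g(y)>u\}^k\,du$, which is convex in $q$ (for $g=0$, compare [4]). Hence $\Phi_p$ is convex and continuous. Let $q_p$ be the minimizer of $\Phi_p(q)-(\gamma/L)H(q)$.

We first claim that

$$\Phi_p(q_p)\le d^*(p)+3\gamma. \tag{5}$$

Take a quantizer $y^*(\cdot)$ that attains $d^*(p)$. Let $q^*$ be the average of the distribution of $y^*(X)$ and the uniform distribution on its codebook. For each $x$, the word $y^*(x)$ is missing from $k$ draws of $q^*$ with probability at most $e^{-k/(2M)}\le\gamma$. Also, $Eg(y^*(X))\le2\sum_y q^*(y)g(y)$ for every $g$. Thus $\Phi_p(q^*)\le d^*(p)+2\gamma$, and (5) follows from $0\le H\le L$.

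Next, let $\mathcal F$ be the class of functions $x\mapsto\min_{i\le k}[d(x,y_i)+g_i]$, with $y_i\in\mathcal Y$ and $g_i\in[0,1]$, and let

$$\rho(p,p')=\sup_{f\in\mathcal F}|E_pf-E_{p'}f|.$$

By (4), $|\Phi_p(q)-\Phi_{p'}(q)|\le\rho(p,p')$ for all $q$. For any $q$, put $q_s=(1-s)q_p+sq$. Convexity and the optimality of $q_p$ give

$$\Phi_p(q)-\Phi_p(q_p)\ge\frac{\Phi_p(q_s)-\Phi_p(q_p)}s\ge\frac\gamma L\cdot\frac{H(q_s)-H(q_p)}s .$$

As $s\to0$, the last ratio tends to $H(q)-H(q_p)+D(q\|q_p)$. In particular, $q_p$ is strictly positive. Apply the resulting inequality with $q=q_{p'}$, exchange $p$ and $p'$, and add. The entropies cancel, and we obtain

$$D(q_p\|q_{p'})+D(q_{p'}\|q_p)\le\frac{2L}\gamma\,\rho(p,p'). \tag{6}$$

*Step 3: A balanced test channel.* Fix $p$ and write $q=q_p$. Let $\mathcal U$ be the compact convex set of channels $U$ from $\mathcal X$ to $\mathcal Y$ with $U(y|x)\le kq(y)$ for all $x,y$. For each $g$, the conditional distribution of the minimizing $Y_i$ in (4) is such a channel. Therefore,

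$$\max_g\min_{U\in\mathcal U}\Big\{\sum_{x,y}p(x)U(y|x)[d(x,y)+g(y)]-2\sum_yq(y)g(y)\Big\}\le\Phi_p(q).$$

By the minimax theorem, some $U\in\mathcal U$, with output distribution $pU$, satisfies

$$\sum_{x,y}p(x)U(y|x)d(x,y)+\sum_y[pU(y)-2q(y)]_+\le\Phi_p(q).$$

Let $V_p(y|x)=U(y|x)\min\{1,2q(y)/pU(y)\}$. This substochastic channel satisfies

$$V_p(y|x)\le kq_p(y),\qquad \sum_xp(x)V_p(y|x)\le2q_p(y), \tag{7}$$

$$\sum_{x,y}p(x)V_p(y|x)[1-d(x,y)]\ge1-\Phi_p(q_p). \tag{8}$$

*Step 4: The table.* Draw $n\ge k/\gamma^2$ independent samplers with $J$ labels each. Let $y_i(p)$ be the point that sampler $i$ selects for $q_p$, and put

$$v_i(x)=\frac{V_p(y_i(p)|x)}{n\,q_p(y_i(p))},\qquad S(x)=\sum_{i=1}^nv_i(x).$$

By (7),

$$0\le v_i(x)\le \frac kn,\qquad\sum_xp(x)v_i(x)\le\frac2n. \tag{9}$$

Define

$$G(p)=\sum_xp(x)\Big\{\sum_iv_i(x)[1-d(x,y_i(p))]-[S(x)-1]_+\Big\}.$$

Over the choice of the table, $S(x)$ has mean at most 1 and variance at most $k/n\le\gamma^2$. Together with (8), this gives $EG(p)\ge1-\Phi_p(q_p)-\gamma$. By (9), replacing one sampler changes $G(p)$ by at most $4/n$. McDiarmid's inequality then shows that

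$$G(p)\ge1-\Phi_p(q_p)-2\gamma \tag{10}$$

fails with probability at most $e^{-\gamma^2n/8}$.

Let $b(p,p')$ be the fraction of samplers for which a receiver using $q_{p'}$ does not recover $y_i(p)$. By Lemma 1 and Hoeffding's inequality,

$$b(p,p')\le\frac{D(q_p\|q_{p'})+1}{\ln(1+J)}+\gamma \tag{11}$$

fails with probability at most $e^{-2\gamma^2n}$.

We need (10) and (11) only when $p$ and $p'$ are empirical distributions of $m+1$ and $m$ points of $\mathcal X$. There are at most $|\mathcal X|^{2m+1}$ such pairs. By the union bound, for some $n\le C(m\ln|\mathcal X|+k)\le CMl^5$ there is one table that satisfies both inequalities for all of them. We fix such a table.

If common randomness is available, we draw the table from it instead, with $n=\lceil k/\gamma^2\rceil\le CM$. Then (10) and (11) hold in expectation, which is all that is used below.

*Step 5: The code.* The decoder computes the empirical distribution $p'$ of its training set. To encode $X$, the encoder *adds $X$ to its own training set* and computes the empirical distribution $p$ of these $m+1$ vectors. It chooses $i$ with probability $v_i(X)/\max\{1,S(X)\}$ and sends $i$ together with the label of $y_i(p)$. With the remaining probability it sends an arbitrary message. The decoder applies sampler $i$ to $q_{p'}$ and the received label. Thus $K=nJ$.

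By exchangeability, the conditional distribution of $X$ given $(p,p')$ is $p$. If all the samplers were decoded correctly, the conditional mean of $1-d$ would be at least $G(p)$. By (9), an incorrectly decoded sampler is chosen with conditional probability at most $2b(p,p')$. By (5), (10), and (11), the conditional mean of $d$ is therefore at most

$$d^*(p)+7\gamma+2\,\frac{D(q_p\|q_{p'})+1}{\ln(1+J)}. \tag{12}$$

Since $d^*$ is concave, $Ed^*(p)\le d^*(\tilde P)$.

It remains to bound the divergence. Rounding the $g_i$ to multiples of $1/l$ approximates $\mathcal F$ within $1/l$ by a class of at most $e^{k[L+\ln(l+1)]}$ functions with values in $[0,2]$. By Hoeffding's maximal inequality, the expected $\rho$-distance between each empirical distribution and its rounded source is at most

$$\frac2l+\sqrt{\frac{2k[L+\ln(l+1)]+2}{m}}\le\frac Cl .$$

By the Lipschitz property, the $\rho$-distance between the two rounded sources is at most $w/\sqrt B+2/l$. Hence (6) gives $ED(q_p\|q_{p'})\le C(1+wl)$. We can thus choose $J$, with $\log J\le C(1+wl)$, so that the last term of (12) has mean at most $2\gamma$. The total is at most $d^*(\tilde P)+9\gamma$, and (2) holds. □

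## 3 Separate Training with No Rate Penalty

We now insist on exactly $M$ indices, as in [13] and [15], and both terminals are trained on $P$. Let $m_l(R,\epsilon,t)$ be the least $m$ for which some separate design with parameters $(m,M,t)$ and with common randomness has distortion at most $D_l(R)+\epsilon$ for every $P\in\mathcal P_l$.

**Theorem 2** *For every $R>0$ and $B>0$ there is an $\epsilon_0>0$ such that the following holds for each $0<\epsilon\le\epsilon_0$, with positive constants $c$ and $C$ that depend only on $R$, $B$, and $\epsilon$. For all sufficiently large $l$ and all $t\ge0$,*

$$\max\Big\{\frac M8,\ \frac{cM^2}{t+1}-CMl\Big\}\le m_l(R,\epsilon,t)\le C\Big(\frac{M^2l^2}{t+1}+Ml\Big). \tag{13}$$

*Consequently, if $l^{-1}\log(t+1)\to T$, then*

$$\lim_{l\to\infty}\frac1l\log m_l(R,\epsilon,t)=\max\{R,\,2R-T\}. \tag{14}$$

*Furthermore, if $t=0$ and there is no common randomness, then for all sufficiently large $l$, no finite $m$ suffices.*

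The next theorem shows that extra rate does not lower this exponent if the terminals must end up with the same codebook.

**Theorem 3** *For every $R'\ge R>0$ and $B>0$ there are positive constants $\epsilon_0$, $c$, and $C$ such that the following holds for all sufficiently large $l$. Suppose that two terminals have $m$ training vectors each and common randomness, and exchange $t$ bits. Each then outputs a codebook of at most $2^{R'l}$ words. If for every $P\in\mathcal P_l$, with probability at least $0.9$, the two codebooks coincide and have distortion at most $D_l(R)+\epsilon_0$, then*

$$m\ge\max\Big\{\frac M8,\ \frac{cM^2}{l^2(t+1)}-CMl\Big\}. \tag{15}$$

These results should be read together with Theorem 1.

- With common randomness and $t=0$, a number of extra bits that does not grow with $l$ halves the training exponent, from $2R$ to $R$.
- For the exponent in (14) to fall to $R$, the terminals must exchange about $2^{Rl}$ bits. In the exponential sense, this is the cost of sending the whole codebook.
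- By Theorem 3, the saving in Theorem 1 cannot be obtained by making the two codebooks identical.
- Theorem 3 with $t=0$ says that replicable $M$-means clustering in dimension $\Theta(\log M)$, with small additive error, needs $\Omega(M^2/\log^2M)$ samples, even if $M^{R'/R}$ centers may be returned.

The upper bound in (13) is proved in Appendix B. The bound $M/8$ and Theorem 3 are proved in Appendix C. Here we prove the main part of Theorem 2, starting with a lemma on agreement. For $t=0$, bounds of this kind appear in [3] and [8]. A related tradeoff between agreement and communication is given in [6].

**Lemma 2** *Let $\theta$ be a standard Gaussian vector in $\mathbb R^n$, and let coin $i$ show heads with probability $1/(1+e^{-\lambda(\theta_i-s)})$, where $\lambda$ and $s$ are given. Each of two terminals observes $\mu$ tosses of every coin, all independent given $\theta$. The terminals use private and common randomness, exchange $t$ bits, and each outputs an element of a finite set. With every possible output $b$ is associated a set $G_b\subset\mathbb R^n$ such that $\Pr\{\theta\in G_b\}\le e^{-\kappa}$. If, with probability at least $3/4$, both terminals output the same $b$ and $\theta\in G_b$, then*

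$$\lambda^2\mu(t+2)\ge\kappa/2-2. \tag{16}$$

*Proof.* Fix a value of the common randomness for which the hypothesis holds. Let $f_b(\theta)$ be the conditional probability that the second terminal outputs $b$. Discard the outputs with $f_b\equiv0$. The other $f_b$ are smooth and positive.

Given $\theta$ and the transcript, the two outputs are independent. Hence, for each transcript, the probability that it occurs and that the terminals agree on some $b$ with $f_b(\theta)<2^{-t-2}$ is at most $2^{-t-2}$. The sum over all transcripts is at most $1/4$. So with probability at least $1/2$, the output $b$ of the second terminal satisfies both $\theta\in G_b$ and $f_b(\theta)\ge2^{-t-2}$. With $\delta=1/(t+2)$ and $g_b=f_b^{1+\delta}$, this gives

$$\sum_bE\big[g_b(\theta)1\{\theta\in G_b\}\big]\ge\frac14.$$

Write $\mathrm{Ent}(g)=E[g\ln(g/Eg)]$. Apply the inequality $\mathrm{Ent}(g)\ge E[gh]-Eg\cdot\ln Ee^h$ with $h=\kappa1\{\theta\in G_b\}$. Since $Ee^h\le2$ and $\sum_bg_b\le1$, we get

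$$\sum_b\mathrm{Ent}(g_b)\ge\kappa/4-\ln2. \tag{17}$$

On the other hand, let $\Sigma$ be the gradient in $\theta$ of the log-likelihood of all the tosses, so that $\nabla\ln f_b=E[\Sigma\,|\,\theta,b]$. For a unit vector $v$, Hoeffding's lemma gives $E[e^{u\langle v,\Sigma\rangle}|\theta]\le e^{u^2\lambda^2\mu/4}$. By Jensen's inequality, for every $u>0$,

$$\langle v,\nabla\ln f_b\rangle\le \frac{u\lambda^2\mu}4+\frac{\ln(1/f_b)}u .$$

Thus $\|\nabla\ln f_b\|^2\le\lambda^2\mu\ln(1/f_b)$. The Gaussian logarithmic Sobolev inequality, $\mathrm{Ent}(g)\le\frac12E[g\|\nabla\ln g\|^2]$, now yields

$$\mathrm{Ent}(g_b)\le\frac{(1+\delta)^2}2\lambda^2\mu\,E\big[f_b^{1+\delta}\ln(1/f_b)\big]\le\frac{\lambda^2\mu}{2\delta}Ef_b,$$

where we used $\delta\le1/2$ and $f^\delta\ln(1/f)\le1/(e\delta)$. Summing over $b$ and comparing with (17) proves (16). □

*Proof of the converse part of Theorem 2.* We construct sources whose good quantizers describe approximate words of a parity-check code. These words fall into well-separated classes, so that an encoder and a decoder that work together must select the same class. The class must also be correlated with many unknown biases, and Lemma 2 then applies. The representation of a bit by the two matchings of a cycle comes from hardness proofs for clustering [14]. The separation of approximate code words into classes is used, for example, in [1].

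*Step 1: The parity checks.* We use the following standard fact on random regular graphs (see [17, Ch. 8]). There is an $\alpha>0$ such that for every large even $n$, there is a system of $n/2$ checks on $n$ variables with these properties. Each check contains 10 variables, each variable lies in 5 checks, and every set $A$ of at most $\alpha n$ variables meets at least $3|A|$ checks. It follows that at least $|A|$ checks meet such a set exactly once.

For $x\in\{\pm1\}^n$, let $\nu(x)$ be the number of checks on which the product of the $x_i$ is $-1$. Then the Hamming distance $d_H$ satisfies

$$d_H(x,x')\le\alpha n\ \Longrightarrow\ d_H(x,x')\le\nu(x)+\nu(x'). \tag{18}$$

Let $a=\min\{\alpha/12,1/384\}$. By (18), the relation $d_H(x,x')\le6an$ is an equivalence relation on $\{x:\nu(x)\le3an\}$. Let $r(x)$ be a fixed representative of the class of $x$, and let $r(x)=x$ outside this set.

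*Step 2: The geometry.* We first work in a space of high dimension. There is one *site* for each check and one private site for each variable. Let $N_j$ be the set of variables of site $j$, so that $|N_j|$ is 10 or 1, and each variable belongs to six sites. Introduce a *symbol* for each variable $i$, a symbol for each site $j$, and two symbols $(i,j,\pm)$ for each $i\in N_j$. Let $\{e_u\}$ be orthonormal vectors indexed by the symbols. Let $\Lambda\ge10$ be an integer, to be fixed in Step 3.

For variable $i$, arrange 18 symbols in a cyclic order by listing $(i,j,-),\,j,\,(i,j,+)$ for each of its six sites in turn. For consecutive symbols $u,u'$, walk in unit steps from $\Lambda e_u$ to $\Lambda e_u+\Lambda e_{u'}$, and from there to $\Lambda e_{u'}$. Translate this closed walk by $e_i$. The result is a cycle of $36\Lambda$ *wire points*. Consecutive points of a cycle are at distance 1 and form an *edge*. Every other pair of wire points has squared distance at least 2.

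Each cycle has two perfect matchings. Matching $+$ joins every corner $e_i+\Lambda e_u$ to its successor, and matching $-$ joins it to its predecessor. For $x\in\{\pm1\}^n$, let $\mathcal C(x)$ consist of the midpoints of the edges of matching $x_i$ of cycle $i$, for all $i$. This codebook has $M_0=18\Lambda n$ words.

For a site $j$ and $\sigma\in\{\pm1\}^{N_j}$, define the *probe*

$$z_{j,\sigma}=\Lambda e_j+\frac12\sum_{i\in N_j}e_{(i,j,\sigma_i)}.$$

Every midpoint has coefficient $\Lambda$ on some symbol. If that symbol is not $j$, its distance from the probe is at least $\Lambda-1/2$. Otherwise, the midpoint is $e_i+\Lambda e_j+\xi e_{(i,j,s)}$, with $i\in N_j$ and $\xi\in\{1/2,3/2,\dots\}$. Its squared distance from the probe is then $(|N_j|+3)/4$, plus $(\xi-1/2)^2$ if $s=\sigma_i$, or plus $\xi^2+1/4$ if $s\ne\sigma_i$. In $\mathcal C(x)$, the value $\xi=1/2$ occurs exactly for $s=x_i$. Therefore,

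$$\mathrm{dist}^2(z_{j,\sigma},\mathcal C(x))=\frac{|N_j|+3}4+\frac12\,1\{x_i=-\sigma_i\text{ for all }i\in N_j\}<4. \tag{19}$$

*Step 3: Embedding in $\mathbb R^l$.* Call the wire points, the midpoints of edges, and the probes *marked points*. Join two symbols if both occur in some marked point. The degrees of this graph are bounded by an absolute constant. Hence the symbols can be colored with an absolute number $\chi$ of colors so that symbols within graph distance two have different colors.

Give each color its own block of $\lfloor l/\chi\rfloor$ coordinates. For some $c_0=c_0(R)\in(0,1]$ and all large $l$, each block contains $M$ unit vectors at mutual distances at least $c_0$. Set $\Lambda=\lceil10/c_0\rceil$, and let $n$ be the largest even integer with $M_0\le M$. Then $M-M_0\le36\Lambda$, and there are fewer than $M$ symbols. Map the vectors $e_u$ to distinct unit vectors of these packings, each in the block of its color, and extend the map linearly.

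If two marked points share a symbol, all their symbols have different colors, and their distance is preserved. If they share none, consider a symbol on which the first has coefficient $\Lambda$. In its block, the second point is a nonnegative multiple of a different vector of the packing. The distance is then at least $\Lambda c_0/2\ge5$, both before and after the embedding. Thus all the facts of Step 2 that we need, including (19), remain valid in $\mathbb R^l$. Also, distinct midpoints are at least $1/2$ apart, probes of different sites are at least 5 apart, and all marked points have norm at most $2\Lambda$.

*Step 4: The sources.* For $\theta\in\mathbb R^n$, let $\tau_i=\tanh\theta_i$, and let $\beta\in(0,1)$ be a small constant. Assign weights as follows:

- each wire point has weight 1;
- at the site of a check, each probe with $\prod_i\sigma_i=-1$ has weight $\beta$, and the others have weight 0;
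- at the private site of variable $i$, the probe with sign $\sigma$ has weight $\beta a(1+\sigma\tau_i)/2$.

Normalizing the weights and scaling the space by $\sqrt{Bl}/(2\Lambda)$ gives a source $P_\theta\in\mathcal P_l$. The total weight does not depend on $\theta$ and lies between $n$ and $Cn$. From here on, $C$ denotes constants that depend only on $R$, and not on $\beta$.

The *cost* of an encoder–decoder pair is its weighted sum of squared errors before normalization and scaling. By (19), the cost of $\mathcal C(x)$, with each wire point sent to the midpoint of its matched edge and each probe to its nearest word, is

$$\frac{M_0}2+\beta[A_0+F(x)],\qquad F(x)=\frac12\nu(x)-\frac a4\langle x,\tau\rangle. \tag{20}$$

Here $A_0\le Cn$ depends on neither $x$ nor $\theta$.

*Step 5: The structure of good pairs.* Call a pair with $M$ indices *good* if its cost is within $\beta^2n$ of the minimum. By (20), a good pair has cost at most

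$$M_0/2+\beta[A_0+\min_xF(x)]+\beta^2n. \tag{21}$$

Designate one edge of matching $+$ in each cycle. Let $x^e_i=+1$ if the encoder gives both ends of this edge the same index, and $x_i^e=-1$ otherwise. Let $x^d_i=+1$ if the decoder has a word within distance $1/5$ of its midpoint, and $x_i^d=-1$ otherwise. Each terminal can compute its own vector without knowing $\theta$. We claim that for small $\beta$, large $l$, and every good pair,

$$F(x^e)\le\min_xF(x)+C\beta^{1/4}n,\qquad d_H(x^e,x^d)\le C\beta^{1/2}n. \tag{22}$$

The encoder partitions the $2M_0$ wire points into at most $M$ cells. The sum of squared distances of a cell of $s$ points from its centroid is $1/s$ times the sum of its pairwise squared distances. For an edge, this is $1/2=7s/12-2/3$. For any other cell, it is at least $0$, $1$, $4/3$, and $s-2$, for $s=1$, $s=2$, $s=3$, and $s\ge4$ respectively. In each case this is at least $7s/12-2/3+s/12$.

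Let $n_1$ be the number of wire points whose cells are not edges. Let $Z$ be the sum, over the cells that are edges, of the squared distance from the midpoint to the corresponding word of the decoder. Summing over the cells, the cost of the wire points is at least

$$\frac{M_0}2-\frac23(M-M_0)+\frac{n_1}{12}+2Z. \tag{23}$$

Comparing with (21) gives $n_1+Z\le C\beta n$.

Call a cycle *regular* if all its points lie in cells that are edges, with words within $\beta^{1/4}$ of their midpoints. Call these words regular as well. All but $C\beta^{1/2}n$ cycles are regular, and hence so are all but $C\beta^{1/2}n$ of the $M$ words. A regular cycle $i$ is partitioned by matching $x_i^e$, so every regular word is within $\beta^{1/4}$ of $\mathcal C(x^e)$.

If $\beta^{1/4}\le1/5$, a regular cycle can have $x_i^d\ne x_i^e$ only because an irregular word lies within $1/5$ of its designated midpoint. Each word is that close to at most one midpoint. This proves the second part of (22).

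Similarly, each word is within distance 2 of the probes of at most one site. So all but $C\beta^{1/2}n$ probes have no irregular word within distance 2. By (19), the squared error of such a probe is at least its squared distance from $\mathcal C(x^e)$, minus $4\beta^{1/4}$. The cost of the probes is thus at least $\beta[A_0+F(x^e)-C\beta^{1/4}n]$. Adding (23) and comparing with (21) proves the first part of (22).

Now fix $\beta$ so small that the error terms in (22) are at most $an/64$ and $an/5$, respectively. The all-ones vector shows that $\min F\le an/4$. Hence $\nu(x^e)\le2an$ and $\nu(x^d)\le3an$, and so, for every $\theta$ and every good pair,

$$r(x^e)=r(x^d). \tag{24}$$

Next, let $\theta$ be standard Gaussian. The solutions of $\nu(x)=0$ form a linear code with an information set of at least $n/2$ coordinates. Take the code word with $x_i=\mathrm{sign}\,\tau_i$ on this set. Its other coordinates are independent of the corresponding $\tau_i$, and $E|\tau_i|>1/4$. So, with probability tending to one, this word has $\langle x,\tau\rangle\ge n/8$, and then $\min F\le-an/32$. In that event, (22) gives $\langle x^e,\tau\rangle\ge n/16$ for every good pair. Since $d_H(x^e,r(x^e))\le6an$, the vector $b=r(x^e)$ satisfies

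$$\theta\in G_b\triangleq\{\theta:\langle b,\tau\rangle\ge n/32\}. \tag{25}$$

For every fixed $b\in\{\pm1\}^n$, Hoeffding's inequality gives $\Pr\{\theta\in G_b\}\le e^{-n/2048}$.

*Step 6: Conclusion.* No pair with $M$ indices has distortion below $D_l(R)$. By Markov's inequality, there is therefore an $\epsilon_0=\epsilon_0(R,B)>0$ such that a design with distortion at most $D_l(R)+\epsilon_0$ produces a good pair with probability at least $0.9$, for every $\theta$.

A training vector from $P_\theta$ depends on $\theta$ only if it falls on the private site of some variable $i$. This has probability at most $1/n$, independently of $\theta$, and the sign of the probe is then a toss of coin $i$ of Lemma 2 with $\lambda=2$ and $s=0$. Let $\mu=\lceil6m/n+2\log n\rceil$. A binomial variable with mean at most $\mu/6$ reaches $\mu$ with probability at most $2^{-\mu}$. Thus, with $\mu$ tosses of each coin, each terminal can simulate its training set, except with probability at most $1/n$.

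Let the terminals run the design and output $r(x^e)$ and $r(x^d)$. By (24) and (25), Lemma 2 applies with $\kappa=n/2048$ for large $l$, and gives

$$4\lceil6m/n+2\log n\rceil(t+2)\ge n/4096-2.$$

Since $n$ is proportional to $M$, this yields $m\ge cM^2/(t+1)-CMl$.

Finally, suppose that $t=0$, that there is no common randomness, and that $m$ is finite. For every $\theta$, the two outputs are independent and, by (24), agree with probability at least $0.9$. So the decoder outputs some vector $b(\theta)$ with probability at least $0.9$. The output probabilities are continuous in $\theta$ and $\mathbb R^n$ is connected, so $b(\theta)$ is a constant $b$. Then (25) implies $\Pr\{\theta\in G_b\}\ge0.8-o(1)$, which contradicts the bound $e^{-n/2048}$. □

## Appendix A

*Proof of Lemma 1.*

The variables $e(y)/q(y)$ are independent exponentials with rates $q(y)$. Hence $Y\sim q$, and their minimum $U$ is a unit exponential independent of $Y$. Given $Y=y$ and $U$, the variables $e(y')-Uq(y')$, $y'\ne y$, are independent unit exponentials.

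Let $\psi(y)=q(y)/q'(y)$. An error requires some $y'\neq y$ with the same label and with $e(y')\le U\psi(y)q'(y')$. By the union bound and the concavity of the logarithm,

$$\Pr\{Y'\ne Y|Y=y\}\le\min\Big\{1,\frac{\psi(y)}J\Big\}\le\frac{\ln(1+\psi(y))}{\ln(1+J)}.$$

By Jensen's inequality, $E\ln(1+\psi(Y))=D(q\|q')+E\ln(1+1/\psi(Y))\le D(q\|q')+\ln2$. This proves (3).

For $J=1$, both terminals select $y$ with probability

$$\Big[\sum_{y'}\max\Big\{\frac{q(y')}{q(y)},\frac{q'(y')}{q'(y)}\Big\}\Big]^{-1}\ge\frac{\min\{q(y),q'(y)\}}{1+\eta},$$

where $\eta$ is the total variation distance between $q$ and $q'$. Summing over $y$, the error probability is at most $2\eta$. Pinsker's inequality completes the proof.

## Appendix B

*Proof of the upper bound in (13).*

For $t=0$, this bound is essentially that of [3]. Use $d$, $\mathcal Y$, and $L$ from the proof of Theorem 1, with $\gamma$ a small multiple of $\epsilon/B$. For $\mathcal C\in\mathcal Y^M$, let $\ell(\mathcal C)=\Delta(\mathcal C)/(4B)$, and let $\ell_Z(\mathcal C)$ be its empirical value on a training set $Z$. Define

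$$\pi_Z(\mathcal C)\propto e^{-\lambda\ell_Z(\mathcal C)},\qquad\lambda=ML/\gamma.$$

By the Gibbs variational principle, the mean of $\ell_Z$ under $\pi_Z$ is at most $\min\ell_Z+\gamma$.

Let $\Gamma=E[\ell(\mathcal C)-\ell_Z(\mathcal C)]$, where $\mathcal C\sim\pi_Z$. For two training sets $Z$ and $Z'$,

$$D(\pi_Z\|\pi_{Z'})+D(\pi_{Z'}\|\pi_Z)=\lambda\sum_{\mathcal C}[\pi_Z(\mathcal C)-\pi_{Z'}(\mathcal C)][\ell_{Z'}(\mathcal C)-\ell_Z(\mathcal C)].$$

Taking expectations over independent $Z$ and $Z'$ gives $ED(\pi_Z\|\pi_{Z'})=\lambda\Gamma$. By convexity, $I(Z;\mathcal C)\le\lambda\Gamma$. For losses in $[0,1]$, the bound of Xu and Raginsky [18] states that $\Gamma\le\sqrt{I(Z;\mathcal C)/(2m)}$. Therefore,

$$\Gamma\le\frac\lambda{2m},\qquad ED(\pi_Z\|\pi_{Z'})\le\frac{\lambda^2}{2m}.$$

If $m\ge\lambda/\gamma$, it follows that $E\ell(\mathcal C)\le D_l(R)/(4B)+3\gamma$.

The terminals use one common sampler on $\mathcal Y^M$. The encoder selects a codebook from $\pi_Z$, sends its label, and then uses the nearest neighbor rule. The decoder selects its codebook using $\pi_{Z'}$ and the label. If $t\ge1/\gamma$, take $J=2^t$ and $m\ge\lambda^2/(\gamma t)$. Otherwise, take $J=1$ and $m\ge\lambda^2/\gamma^2$. In both cases, by Lemma 1, the codebooks differ with probability at most $3\gamma$. The distortion is then at most $D_l(R)+24B\gamma$, and the required $m$ satisfies (13).

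## Appendix C

*Proof of Theorem 3 and of the bound $M/8$.*

Let $M'=\lfloor2^{R'l}\rfloor$ and $\zeta=2^{-R'-2}$. By a volume argument, for large $l$ the ball contains $n=100M'$ points at mutual distances at least $2\zeta\sqrt{Bl}$. Say that a codebook *covers* a point if it has a word at distance less than $\zeta\sqrt{Bl}$ from it. A codebook of $M'$ words covers at most $M'$ of these points.

Suppose first that $m\le M/8$. As in [15], we hide a set of centers. Draw $u_1,\dots,u_M$ independently and uniformly from the $n$ points, and let the source emit $u_j$ with $j$ uniform. Then $D_l(R)=0$. At least $3/4$ of the indices $j$ occur in neither training set. For such an index, $u_j$ is independent of the codebook and is uncovered with probability at least $1/2$. The uncovered fraction of the $u_j$ thus has mean at least $3/8$, and so it is at least $1/4$ with probability at least $1/6$. Hence, for some fixed source, the distortion is at least $\zeta^2B/4$ with probability at least $1/6$. For $\epsilon_0<\zeta^2B/24$, this proves the bound $M/8$ in (13), in (15), and in the first remark after Theorem 1.

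For the second bound in (15), let $\theta$ be standard Gaussian in $\mathbb R^n$, and choose $s$ such that $\Pr\{\theta_i>s\}=M/(2n)$. Then $2\le s=O(\sqrt l)$. Let the source emit point $i$ with probability proportional to the weight

$$p_i=1/(1+e^{-l(\theta_i-s)}).$$

Call $i$ *heavy* if $\theta_i>s$, so that $p_i\in[1/2,1]$ for heavy $i$. With $\varphi$ the Gaussian density, the expected total weight of the other points is at most

$$n\int_0^\infty e^{-lu}\varphi(s-u)\,du\le\frac{n\varphi(s)}{l-s}\le\frac{sM}{l-s}=o(M),$$

where we used $\varphi(s)\le2s\Pr\{\theta_i>s\}$. Thus, with probability tending to one, the number of heavy points is between $0.4M$ and $0.6M$, the total weight is between $0.2M$ and $0.7M$, and $D_l(R)=o(1)$.

In this event, a codebook that covers fewer than $M/5$ heavy points has distortion at least $\zeta^2B/7$, which exceeds $D_l(R)+\epsilon_0$. Let each terminal output the set $b$ of points covered by its codebook. Let $G_b$ be the set of $\theta$ for which $b$ contains at least $M/5$ heavy points. For fixed $b$, the number of heavy points in $b$ is binomial with mean at most $M/200$. Hence $\Pr\{\theta\in G_b\}\le2^{-M/5}$.

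A terminal can simulate a training vector by choosing $i$ uniformly, tossing a coin with probability of heads $p_i$, and repeating until heads appears. In the above event, each trial succeeds with probability at least $0.2M/n$. So, with probability tending to one, $\lceil10(m+l)n/M\rceil$ trials suffice, and they use at most $\mu=O(m/M+l)$ tosses of each coin. Lemma 2, with $\lambda=l$ and $\kappa=(M/5)\ln2$, now gives $l^2(m/M+l)(t+1)\ge cM$, which proves (15).
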